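\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{THM}{Theorem}[section]
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{COR}[THM]{Corollary}
\newtheorem{ASSU}[THM]{Assumption}
\theoremstyle{definition}
\newtheorem{REM}[THM]{Remark}
\newtheorem{EXA}[THM]{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\pt}[1]{\langle #1\rangle}
\newcommand{\law}{\mathcal{L}}

\begin{document}

\begin{center}
{\large\bf CONVERGENCE FORMULAS FOR THE LEVEL-INCREMENT TRUNCATION APPROXIMATION OF MULTI-SERVER QUEUES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the level-increment (LI) truncation approximation of the first-come first-served MAP/GI/$s$ queue, $s\ge2$, in which each service time $S$ is replaced by $\min(S,N)$. We assume that $S$ has a density and unbounded support, and that the offered load $\rho$ is less than $s$. Our first result is an exact asymptotic formula for the error in the stationary waiting-time distribution function at each fixed level. It requires no further condition on the tail or the moments of $S$, and it includes integer loads. Let $\delta_N$ be the load removed by the truncation. If $\rho\ge s-1$, the error is asymptotically $\delta_N/(s-\rho)$ times the distribution function itself. If $\rho<s-1$, it is asymptotically $\delta_N$ times the difference between the distribution functions for $s$ and $s-1$ servers. Our second result gives the exact asymptotics of the total-variation error, under a condition on the mean excess of $S$ that is satisfied by phase-type, gamma, lognormal, heavy-tailed Weibull and finite-mean Pareto distributions.
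\end{abstract}

\section{Introduction}

The level-increment (LI) truncation caps the upward jumps of a Markov process at a threshold $N$. It is the usual way to make the algorithms for M/G/1-type Markov chains \cite{Neuts} finite. Ouchi and Masuyama \cite{OM1} determined its level-wise error for such chains when the integrated tail of the increments is long-tailed. The error has the order of that integrated tail, and the relative error is asymptotically the same at all levels. They later treated a class of light tails \cite{OM2}, and the total-variation error for higher-order long tails \cite{OM3}. These studies rely on a finite phase space and on explicit formulas in terms of the $G$-matrix.

The multi-server queue with general service times lies outside this framework. Its workload process decreases continuously and jumps upward by service times, so its LI truncation caps the service times at $N$. However, its phase includes the differences between the workloads of the servers, and no general formula for its stationary distribution is available. Continuity theorems \cite{AJ,Breuer} give convergence when the service-time distribution is approximated, and there are perturbation bounds for related models and metrics \cite{KR,vDM}. For heavy-tailed service times, there are estimates of the tail of the waiting time \cite{Whitt,FK06,FK12}, in which integer loads are a delicate case \cite{BM}. We know of no asymptotic formula for the truncation error, even for the M/GI/2 queue.

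This paper derives such formulas for the MAP/GI/$s$ queue at every load $\rho<s$, assuming that the service time $S$ has a density and unbounded support. Let $\lambda$ be the arrival rate, and let $\delta_N=\lambda\EE(S-N)^+$. Let $F$, $F^{(N)}$ and $\wt F$ be the distribution functions of the stationary virtual waiting time in the original queue, in the truncated queue, and in the original queue with one server removed, respectively. We set $\wt F=0$ if $\rho\ge s-1$. Theorem~\ref{th:level} shows that
\begin{equation}\label{eq:intro}
\lim_{N\to\infty}\frac{F^{(N)}(x)-F(x)}{\delta_N}
=\frac{F(x)-\wt F(x)}{\min(1,s-\rho)},\qquad x\ge0.
\end{equation}
The tail of $S$ may be heavy, light or irregular, and its variance may be infinite. Under an additional condition on the mean excess of $S$ (Assumption~\ref{as:tail}), Theorem~\ref{th:tv} gives the exact asymptotics of the total-variation error. Theorem~\ref{th:bounds} provides explicit bounds for choosing $N$ in advance.

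For $\rho\ge s-1$, formula \eqref{eq:intro} has the shape found in \cite{OM1}. For $\rho<s-1$, two conclusions of that paper no longer hold. The relative error depends on the level, and the error can be of larger order than the stationary tail beyond $N$. In this case, the leading error is removed by mixing the truncated queues with $s$ and $s-1$ servers.

The idea that a long service time temporarily removes a server is well known from tail analysis \cite{Whitt,FK12}. We also follow \cite{OM1,MKK} in expressing the error through a solution of the Poisson equation. The main work is to control that solution without an explicit formula. We do so with work conservation, fluid estimates in the spirit of \cite{Dai}, and shift-coupling and Mineka-type coupling \cite{Lindvall,Thorisson}.

Section~\ref{sec:model} describes the queue, and Section~\ref{sec:LI} defines its LI truncation. Section~\ref{sec:diff} derives a difference formula and the explicit bounds. Section~\ref{sec:main} states the convergence formulas and their consequences, and Section~\ref{sec:concl} lists open questions. The longer proofs are in the appendices.

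\section{The MAP/GI/$s$ Queue}\label{sec:model}

We fix the notation in Section~\ref{ss:not}, define the queue in Section~\ref{ss:def}, and collect its sample-path properties in Section~\ref{ss:path}.

\subsection{Notation}\label{ss:not}

We write $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$ and $x^+=x\vee0$. The symbol $\bm e$ is a column vector of ones, $1(\cdot)$ is an indicator, $\pt{y}$ is the unit point mass at $y$, and $\law(\cdot)$ is the law of a random element. For a signed measure $\mu$, the norm $\|\mu\|$ is the total mass of $|\mu|$. Integrals of measure-valued functions are taken setwise. The letter $C$ stands for finite constants that depend only on the queue and may change from line to line. A subscript indicates additional dependence.

\subsection{Definition and basic assumption}\label{ss:def}

Customers arrive according to a Markovian arrival process (MAP) with phase $J(t)$ in a finite set $\bbM$. The matrices $\bm D_0$ and $\bm D_1$ govern the transitions with no arrival and with one arrival, respectively. The service times are independent copies of $S$ and are independent of the MAP. Let $\ol B(x)=\PP(S>x)$. There are $s\ge2$ identical servers, which serve the customers in order of arrival. The following assumption is in force throughout.

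\begin{ASSU}\label{as:basic}
(i) The generator $\bm D_0+\bm D_1$ is irreducible, and the stationary arrival rate $\lambda$ is positive; (ii) $S$ has a density $b$, and $\ol B(x)>0$ for all $x$; and (iii) $\rho:=\lambda\EE S<s$.
\end{ASSU}

Let $W(t)=(W_1(t),\dots,W_s(t))$ be the vector of workloads in increasing order \cite{KW}. Each positive workload decreases at unit rate, and each arriving service time is added to the smallest workload. The Markov process $X(t)=(W(t),J(t))$ is taken to be right-continuous. Its \emph{level} is the virtual waiting time $V(t)=W_1(t)$, and we put $Y(t)=(V(t),J(t))$. Stopping times refer to the filtration generated by the input.

For a state $\xi=(w,j)$, let $|\xi|=|w|=\sum_i w_i$, and call $r(\xi)=w_s-w_1$ the \emph{spread}. Let $\xi\oplus a$ be the state obtained by adding $a$ to $w_1$ and reordering. The \emph{reduced queue} has the same input and $s-1$ servers. Its quantities carry a tilde.

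\subsection{Sample-path properties and stability}\label{ss:path}

Let $A(t)$ be the work arriving in $(0,t]$, and let
\[
\eta(t)=\sup_{u\le t}|A(u)-\rho u|,\qquad
\ol\eta(t)=\max_{j\in\bbM}\EE[\eta(t)\mid J(0)=j].
\]
We have $A(t)/t\to\rho$ almost surely and in mean, and $\eta(t)\le A(t)+\rho t$. Hence the nondecreasing function $\ol\eta$ satisfies $\ol\eta(t)=o(t)$.

Consider the queue with $p\in\{s-1,s\}$ servers and initial vector $w$. For fixed arrival epochs, $W(t)$ is componentwise nondecreasing in $w$ and in the service times. We refer to this as \emph{monotonicity}. If $I(t)$ is the idle time in $[0,t]$, summed over the servers, then
\begin{equation}\label{eq:bal}
|W(t)|=|w|+A(t)-pt+I(t).
\end{equation}
The function $t+V(t)$ is nondecreasing, and each service time arriving by time $t$ is at most $2\eta(t)$. A server that has received a customer by time $t$ therefore has a workload of at most $V(t)+2\eta(t)$. Thus the server with initial workload $w_i$ has, at time $t$, a workload of at most
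\begin{equation}\label{eq:spread}
(w_i-t)\vee\{V(t)+2\eta(t)\}.
\end{equation}
Applying \eqref{eq:bal} after the last zero of $V$ in $[t_0,t]$, or after $t_0$ if there is none, gives
\begin{equation}\label{eq:last}
|W(t)|\le2\eta(t)+\sup_v\{|W(v)|-(p-\rho)(t-v)\},
\end{equation}
where $v$ ranges over $t_0$ and the zeros of $V$ in $[t_0,t]$.

Fix $j_0\in\bbM$, let $o=(0,j_0)$, and let $T$ be the time at which the first visit of $X$ to $o$ ends.

\begin{LEM}\label{lem:stab}
If $\rho<p$, then the queue with $p$ servers satisfies
\begin{equation}\label{eq:stab}
\sup_{u\le t}|W(u)|\le|w|+(2p+2)\eta(t),\qquad \EE_\xi T\le C(1+|\xi|).
\end{equation}
\end{LEM}
\begin{proof}
The proof is in Appendix~\ref{app:stab}.
\end{proof}

Thus $X$ regenerates at its exits from $o$. The cycles have finite mean and end with an independent exponential holding time. Consequently $X(t)$ converges in law to the unique stationary distribution $\Pi$ \cite[Chapter~VI]{Asmussen}. Let $\pi$ be the stationary distribution of $Y$, and let
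\[
\bm F(x)=\bigl(\pi([0,x]\times\{j\})\bigr)_{j\in\bbM},\qquad F(x)=\bm F(x)\bm e>0,\qquad x\ge0.
\]
The actual waiting time has distribution function $\lambda^{-1}\bm F(x)\bm D_1\bm e$. If $\rho<s-1$, we define $\wt\pi$, $\wt{\bm F}$ and $\wt F$ in the same way for the reduced queue. If $\rho\ge s-1$, we set them equal to zero.

\section{The LI Truncation Approximation}\label{sec:LI}

The LI truncation at $N>0$ replaces each service time $S$ by $S\wedge N$. We mark the resulting quantities by the superscript $(N)$. The removed load and the mean excess of $S$ are
\[
\delta_N=\lambda\EE(S-N)^+=\lambda\ol B(N)m(N),\qquad m(N)=\EE[S-N\mid S>N].
\]

\begin{PROP}\label{prop:conv}
The process $X^{(N)}$ has a unique stationary distribution $\Pi^{(N)}$. It is concentrated on $\{r\le N\}$, and $\|\Pi^{(N)}-\Pi\|\to0$ as $N\to\infty$. The same holds for the reduced queue if $\rho<s-1$.
\end{PROP}
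\begin{proof}
Run $X$ and $X^{(N)}$ from the same state with the same input. By monotonicity, $X^{(N)}$ is at $o$ whenever $X$ is. The pair therefore regenerates at the exits of $X$ from $o$, which gives existence and uniqueness. The set $\{r\le N\}$ contains $o$, and $X^{(N)}$ cannot leave it. The two processes agree on every cycle that contains no service time greater than $N$. The cycle formula and dominated convergence then show that $\PP(X\ne X^{(N)})\to0$ in steady state.
\end{proof}

\section{A Difference Formula and Error Bounds}\label{sec:diff}

We first introduce a solution of the Poisson equation and state two bounds on its increments. We then use it to express and bound $\pi^{(N)}-\pi$.

Define the signed measure
\[
H(\xi)=\EE_\xi\int_0^T(\pt{Y(t)}-\pi)\,dt .
\]
Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:Hlin}
\|H(\xi)\|\le C(1+|\xi|).
\end{equation}
For every stopping time $\tau$ with finite mean,
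\begin{equation}\label{eq:P}
H(\xi)=\EE_\xi\int_0^\tau(\pt{Y(t)}-\pi)\,dt+\EE_\xi H(X(\tau)).
\end{equation}
Indeed, $\EE A(\tau)\le C\EE\tau$, so the first exit $T'$ from $o$ after $\tau$ has finite mean. The right-hand side of \eqref{eq:P} is the expected integral over $[0,T']$. The interval $[T,T']$ consists of complete cycles, and its contribution vanishes by Wald's identity. The same argument applies with $(X,\Pi)$ in place of $(Y,\pi)$, and to the reduced queue if $\rho<s-1$.

Let $q_x=\min_j(\mathrm e^{\bm D_0x}\bm e)_j>0$, which bounds from below the probability of no arrival during a time $x$. Let $d(\xi,\xi')$ be the length of the shortest interval that contains all $2s$ workloads of $\xi$ and $\xi'$.

\begin{LEM}\label{lem:H}
(i) Let $\bbL=[0,x]\times\bbM'$ with $\bbM'\subset\bbM$. If $w\le w'$, then
\[
0\le H(w,j)(\bbL)-H(w',j)(\bbL)\le(|w'|-|w|)/q_x .
\]
(ii) For all states $\xi$ and $\xi'$, we have $\|H(\xi)-H(\xi')\|\le C\{1+d(\xi,\xi')\}$.
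\end{LEM}
\begin{proof}
The proof is in Appendix~\ref{app:H}.
\end{proof}

Unlike \eqref{eq:Hlin}, both bounds are uniform in the level. They take the place of the $G$-matrix formulas used in \cite{OM1}.

Let $\Pi_a^{(N)}(dw,j)=\lambda^{-1}\sum_i\Pi^{(N)}(dw,i)(\bm D_1)_{i,j}$. This is the stationary law of the workloads just before an arrival, together with the phase just after it. Define $\Pi_a$ from $\Pi$ in the same way. By Proposition~\ref{prop:conv}, $\|\Pi_a^{(N)}-\Pi_a\|\to0$.

\begin{LEM}\label{lem:diff}
For every $N>0$,
\begin{equation}\label{eq:diff}
\pi-\pi^{(N)}=\lambda\int\Pi_a^{(N)}(d\xi)\,
\EE\bigl[H(\xi\oplus S)-H(\xi\oplus(S\wedge N))\bigr].
\end{equation}
\end{LEM}
\begin{proof}
Write $\Delta(\xi)$ for the expectation in \eqref{eq:diff}. By Lemma~\ref{lem:H}(ii), $\|\Delta\|$ is bounded on $\{r\le N\}$. Start $X^{(N)}$ from $o$. Let $t_n$ be the arrival epochs, with $t_0=0$, and let $\xi_n=(W^{(N)}(t_n-),J(t_n))$. The truncated and original dynamics differ only in the jumps at arrivals. Applying \eqref{eq:P} on each interval $[t_{n-1}\wedge t,t_n\wedge t]$ and summing, we obtain
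\[
H(o)-\EE H(X^{(N)}(t))=\EE\int_0^t(\pt{Y^{(N)}(u)}-\pi)\,du+\EE\sum_{n\ge1:\,t_n\le t}\Delta(\xi_n).
\]
The summation is justified by \eqref{eq:Hlin} and $\sup_{u\le t}|W^{(N)}(u)|\le A(t)$. The left-hand side is $o(t)$ by \eqref{eq:stab}, \eqref{eq:Hlin} and monotonicity. Dividing by $t$ and letting $t\to\infty$ gives \eqref{eq:diff}.
\end{proof}

\begin{THM}\label{th:bounds}
Under Assumption~\ref{as:basic}, the following hold for every $N>0$.

(i) For $x\ge0$, we have $0\le F^{(N)}(x)-F(x)\le\delta_N/q_x$.

(ii) If the arrivals are Poisson, then
\[
\|\Pi^{(N)}-\Pi\|\le2\Bigl(1-\frac\rho s\Bigr)^{-s}
\Bigl\{1+\frac{s\rho}{2(s-\rho)}\Bigr\}\lambda\EE[S;S>N].
\]
\end{THM}
\begin{proof}
Part (i) follows from Lemmas~\ref{lem:H}(i) and \ref{lem:diff}.

For (ii), let $p_0=\Pi(\{o\})$. Run two queues from $0$ and $w$ with the same input, and let $\tau$ be the time at which the second one empties. By \eqref{eq:bal} and monotonicity, the first queue is empty for a total time of at most $|w|$ before $\tau$. It is at $o$ at times $0$ and $\tau$, so \eqref{eq:P} for $(X,\Pi)$ shows that this total time has mean $p_0\EE\tau$. Hence $\EE\tau\le|w|/p_0$.

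Now take the stationary pair in the proof of Proposition~\ref{prop:conv}. The two processes separate only at an arrival with $S>N$, and they agree again by the time $W$ empties. Campbell's formula gives
\[
\PP(W\ne W^{(N)})\le\frac{\lambda}{p_0}\bigl\{\ol B(N)\,\EE|W^{(N)}|+\EE[S;S>N]\bigr\}.
\]
The stationary total workload of an M/GI/$s$ queue is stochastically at most that of $s$ independent M/GI/1 queues with the same service times and arrival rate $\lambda/s$ each \cite{Wolff,Sigman}. Therefore $p_0\ge(1-\rho/s)^s$, and the Pollaczek--Khinchine formula gives $\EE|W^{(N)}|\le s\rho N/\{2(s-\rho)\}$. Since $N\ol B(N)\le\EE[S;S>N]$, the coupling inequality yields (ii).
\end{proof}

\section{Convergence Formulas for the LI Truncation Approximation}\label{sec:main}

Let
\[
\theta=\frac1{1\wedge(s-\rho)}.
\]
Our first main result is the level-wise convergence formula.

\begin{THM}\label{th:level}
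Under Assumption~\ref{as:basic},
\begin{equation}\label{eq:level}
\lim_{N\to\infty}\frac{\bm F^{(N)}(x)-\bm F(x)}{\delta_N}
=\theta\{\bm F(x)-\wt{\bm F}(x)\},\qquad x\ge0.
\end{equation}
\end{THM}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

The formula has the following interpretation. Lengthen an already long service time by one unit. If $\rho<s-1$, the queue spends one more unit of time in the equilibrium of the reduced queue. If $\rho\ge s-1$, a large backlog grows by $\rho-s+1$ and is later cleared at rate $s-\rho$. The queue then spends $1+(\rho-s+1)/(s-\rho)=\theta$ more units of time at high levels.

For the total-variation error, we need one more assumption.

\begin{ASSU}\label{as:tail}
At least one of the following holds: (a) $m(N)/\EE[(S\wedge N)^2]\to\infty$; or (b) $\EE S^2<\infty$ and $\liminf_{N\to\infty}m(N)>0$.
\end{ASSU}

Condition (a) holds for every regularly varying tail with finite mean, because then $\liminf m(N)/N>0$ and $\EE[(S\wedge N)^2]=o(N)$. Condition (b) holds for phase-type, gamma and lognormal distributions, and for Weibull distributions with shape parameter at most one.

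\begin{THM}\label{th:tv}
Under Assumptions~\ref{as:basic} and \ref{as:tail}, there are probability measures $\nu_N$ such that
\begin{equation}\label{eq:tvexp}
\bigl\|\pi^{(N)}-\pi-\theta\delta_N(\pi-\nu_N)\bigr\|=o(\delta_N).
\end{equation}
If $\rho<s-1$, then $\nu_N=\wt\pi$. If $\rho\ge s-1$, then $\nu_N([0,x]\times\bbM)\to0$ for every $x$. Consequently,
\begin{equation}\label{eq:tv}
\lim_{N\to\infty}\frac{\|\pi^{(N)}-\pi\|}{\delta_N}=
\begin{cases}
\|\pi-\wt\pi\|,&\rho<s-1,\\[1mm]
2/(s-\rho),&s-1\le\rho<s.
\end{cases}
\end{equation}
\end{THM}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

The next corollary shows that $\delta_N$ is the exact order of the error. It also determines when the relative error is asymptotically independent of the level, as it is in \cite{OM1}.

\begin{COR}\label{cor:rel}
Under Assumption~\ref{as:basic},
\[
\lim_{N\to\infty}\frac{F^{(N)}(x)-F(x)}{\delta_NF(x)}
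=\theta\Bigl\{1-\frac{\wt F(x)}{F(x)}\Bigr\}>0,\qquad x\ge0.
\]
The limit is independent of $x$ if and only if $\rho\ge s-1$.
\end{COR}
\begin{proof}
The value of the limit follows from \eqref{eq:level}, and only the case $\rho<s-1$ needs further argument. The limit then tends to zero as $x\to\infty$, so it suffices to prove $F(x)>\wt F(x)$.

Run the original and reduced queues from the empty state with the same input. Removing a server amounts to giving it an infinite initial workload, so $V\le\wt V$ by monotonicity. Suppose that $X(t)=o$, and that exactly $s-1$ customers arrive in $(t,t+1]$, all with service times greater than $x+1$. Then $V(t+1)=0$ and $\wt V(t+1)>x$. Hence, for some $\varepsilon>0$,
\[
\PP(V(t+1)\le x<\wt V(t+1))\ge\varepsilon\,\PP(X(t)=o).
\]
Averaging over $t$ gives $F(x)-\wt F(x)\ge\varepsilon\Pi(\{o\})>0$.
\end{proof}

The leading error can be removed by using only $\rho$, $\delta_N$ and truncated queues.

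\begin{COR}\label{cor:corr}
Suppose that Assumption~\ref{as:basic} holds. If $\rho\ge s-1$, then $(1-\theta\delta_N)F^{(N)}(x)=F(x)+o(\delta_N)$ for each $x$. If $\rho<s-1$, then
\[
(1-\delta_N)F^{(N)}(x)+\delta_N\wt F^{(N)}(x)=F(x)+o(\delta_N),\qquad x\ge0.
\]
If $\rho<s-1$ and Assumption~\ref{as:tail} also holds, then $\|(1-\delta_N)\pi^{(N)}+\delta_N\wt\pi^{(N)}-\pi\|=o(\delta_N)$.
\end{COR}
\begin{proof}
Combine \eqref{eq:level} and \eqref{eq:tvexp} with Proposition~\ref{prop:conv}.
\end{proof}

\begin{EXA}
For the M/M/2 queue, $1-F(0)=\rho^2/(2+\rho)$ and $\wt F(0)=(1-\rho)^+$. The truncation lowers the probability of waiting by an amount asymptotic to $2\rho\delta_N/(2+\rho)$ if $\rho<1$, and to $(1+\rho)\delta_N/(2+\rho)$ if $1\le\rho<2$.
\end{EXA}

\begin{REM}
For M/G/1-type chains with a subexponential integrated tail, the relative error is asymptotic to the stationary tail beyond $N$ \cite{OM1}. Consider instead an M/GI/$s$ queue with non-integer $\rho$, where $\ol B$ is regularly varying with index less than $-1$. Then $1-F(N)$ is of order $\delta_N^{\,s-\lfloor\rho\rfloor}$ \cite{FK12}. For $\rho<s-1$, the stationary tail is therefore negligible compared with the truncation error. For these tails, Karamata's theorem also shows that the bound in Theorem~\ref{th:bounds}(ii) has the correct order $\delta_N$.
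\end{REM}

\begin{REM}
The factor $2$ in \eqref{eq:tv} appears because $\pi^{(N)}-\pi$ has total mass zero. The surplus at bounded levels is matched by a deficit at high levels. The same count applies to M/G/1-type chains. There, the formula of \cite{OM1} and Fatou's lemma show that the lower limit of the normalized $\ell^1$ error is at least twice the constant printed in \cite[Theorem~3.5]{OM3}. We do not use that theorem.
\end{REM}

\section{Concluding Remarks}\label{sec:concl}

For service times with a density and unbounded support, we have found the level-wise truncation error of the MAP/GI/$s$ queue at every load $\rho<s$. Under Assumption~\ref{as:tail}, we have also found the total-variation error. The form of both formulas changes at $\rho=s-1$ and at no other load.

Two questions remain open. First, Theorem~\ref{th:tv} does not cover tails with $\liminf m(N)=0$, or infinite-variance tails that violate condition (a), although Theorem~\ref{th:level} does. We do not know whether \eqref{eq:tv} holds for them. Second, the constant in Theorem~\ref{th:bounds}(ii) is large when $s$ is large or $\rho$ is close to $s$. An explicit bound closer to \eqref{eq:tv} would be more useful for choosing $N$.

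\appendix

\section{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

We use the following form of Foster's argument here and in Appendix~\ref{app:H}.

\begin{LEM}\label{lem:iter}
Let $(d_n)$ be nonnegative and adapted to $(\mathcal F_n)$, with $d_0$ deterministic, and let $\zeta\ge1$ be a stopping time. Put $e_n=\EE[d_{n+1}1(\zeta>n+1)\mid\mathcal F_n]$. Suppose that, for some constants $K\ge1$, $K'$ and $\varepsilon>0$, the following hold on $\{\zeta>n\}$:

(a) if $d_n>K$, then $e_n\le d_n/2$;

(b) if $d_n\le K$, then $e_n\le K'$ and $\PP(\zeta=n+1\mid\mathcal F_n)\ge\varepsilon$.

\noindent
Then $\EE\sum_{n<\zeta}(1+d_n)\le4d_0+\Lambda$, where $\Lambda=(1+K+4K')/\varepsilon$.
\end{LEM}
\begin{proof}
Let $\Phi_n=(4d_n+\Lambda)1(\zeta>n)$. In both cases, $\Phi_n-\EE[\Phi_{n+1}\mid\mathcal F_n]\ge(1+d_n)1(\zeta>n)$. Take expectations and sum over $n$.
\end{proof}

At a zero $v\le t$ of $V$, the bound \eqref{eq:spread} gives $|W(v)|\le\sum_i(w_i-v)^++2p\eta(t)$. Together with \eqref{eq:last} for $t_0=0$, this proves the first part of \eqref{eq:stab}.

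Next take $t_0=|w|$ and $t=c|w|$, where $c=1+(1+\rho)/(p-\rho)$. Then $|W(t_0)|\le(1+\rho)|w|+\eta(t)$, and $|W(v)|\le2p\eta(t)$ at the zeros $v\in[t_0,t]$. Hence \eqref{eq:last} gives $|W(t)|\le(2p+2)\eta(t)$. Since $\ol\eta(t)=o(t)$, there is $K\ge1$ such that $\EE|W(c|w|)|\le|w|/2$ whenever $|w|>K$.

By irreducibility, there are $K_1$ and $\varepsilon_1>0$ such that
\begin{equation}\label{eq:sync}
\PP(J(1)=j_0,\ A(1)\le K_1\mid J(0)=j)\ge\varepsilon_1,\qquad j\in\bbM.
\end{equation}
Suppose that $|w|\le K$, that this event occurs, and that the MAP makes no transition in the next $K+K_1$ time units. Then $X(1+K+K_1)=o$.

Observe $X$ in steps of length $c|W|$ when $|W|>K$, and of length $1+K+K_1$ otherwise. Stop when a step ends at $o$. Lemma~\ref{lem:iter} applies with $d_n$ equal to the total workload after $n$ steps, and the next step has length at most $C(1+d_n)$. Adding the mean holding time at $o$ proves the second part of \eqref{eq:stab}. \qed

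\section{Proof of Lemma~\ref{lem:H}}\label{app:H}

\subsection{Part (i)}

Run $X$ and $X'$ from $(w,j)$ and $(w',j)$ with the same input. They coincide from the time at which $X'$ reaches $o$. Applying \eqref{eq:P} at that time gives
\[
H(w,j)(\bbL)-H(w',j)(\bbL)=\int_0^\infty\PP(V(t)\le x<V'(t),\ J(t)\in\bbM')\,dt .
\]
If $V(t)\le x<V'(t)$ and nobody arrives in $(t,t+x]$, then $V(t+x)=0<V'(t+x)$. The integral is thus at most $q_x^{-1}\EE\int_0^\infty1(V(t)=0<V'(t))\,dt$. The function $I-I'$ is nondecreasing, and it grows at rate at least one while $V=0<V'$. By \eqref{eq:bal}, it never exceeds $|w'|-|w|$. This proves (i).

\subsection{Part (ii)}

We move a pair of states $\xi=(w,j)$ and $\xi'=(w',j')$ in steps. In one step, the two queues may run for different lengths of time. Write $d=d(\xi,\xi')$, and let $\ell$ be the smallest of the $2s$ workloads. Let $c=s/\rho+s/(s-\rho)$, and choose $K\ge1$ such that $12\ol\eta(cu)\le u/2$ for $u>K$.

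\medskip\noindent
{\it Case 1: $\ell\le2\vee cd$.} Here \eqref{eq:Hlin} gives $\|H(\xi)-H(\xi')\|\le C(1+d)$, and the procedure ends with this step.

\medskip\noindent
{\it Case 2: $\ell>2\vee cd$ and $d>K$.} By symmetry, assume $|w|\le|w'|$. Run the two queues independently for the times
\[
t=\frac{sd}{\rho},\qquad t'=t+\frac{|w'|-|w|}{s-\rho}\le cd .
\]
No server idles during these runs. By \eqref{eq:spread}, either $r(X(t))\le2\eta(t)$ or $W_s(t)\le\ell+d-t$. In the latter case, \eqref{eq:bal} gives
\[
r(X(t))\le sW_s(t)-|W(t)|\le sd-A(t)\le\eta(t).
\]
Hence each $W_i(t)$ lies within $3\eta(t)$ of $\{|w|-(s-\rho)t\}/s$. The same argument applies to the second queue at time $t'$, and the choice of $t'$ makes the two centers equal. Therefore
\[
\EE\,d(X(t),X'(t'))\le12\ol\eta(cd)\le d/2 .
\]

\noindent
{\it Case 3: $\ell>2\vee cd$ and $d\le K$.} Run both queues for time $2$, during which no server idles. Under any coupling, $\EE\,d(X(2),X'(2))\le C$. We show that the laws of $X(2)$ and $X'(2)$ have a common component whose mass is bounded below by a positive constant.

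On the event in \eqref{eq:sync}, the phase at time $1$ is $j_0$, and the workloads are $\ell-1+f_i$ with $0\le f_i\le L:=K+K_1$. Choose $\beta>0$ and a bounded function $0\le b_0\le b$ that has a positive integral and compact support in $[\beta,\infty)$. The convolution $b_0*b_0$ is continuous, and it is positive on an open interval of some length $\gamma>0$. Thus $b_0^{*2n}$ is continuous and is positive on an open interval of length $n\gamma$. We can therefore fix $k$, $u_0$ and $\varepsilon_2>0$ such that $b_0^{*k}\ge\varepsilon_2$ on $[u_0-L,u_0+\beta/2]$.

Given $J(1)=j_0$, there is a positive probability that exactly $sk$ customers arrive in $(1,2]$ and that $J(2)$ equals some fixed phase. A server is selected without regard to the new service time, so we may let server $i$ draw its service times from its own independent sequence $S_{i,1},S_{i,2},\dots$. Suppose that, for every $i$,
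\[
S_{i,1},\dots,S_{i,k}\ge\beta,\qquad f_i+S_{i,1}+\dots+S_{i,k}\in[u_0,u_0+\beta/2].
\]
Then a server with fewer than $k$ new customers has less work than any server with $k$ new customers. Hence each server receives exactly $k$ of the $sk$ customers. On this event, the unordered workloads at time $2$ have a subprobability density of at least $\varepsilon_2^s$ on $(\ell-2+[u_0,u_0+\beta/2])^s$. This cube is the same for both queues. We can thus couple them so that $X(2)=X'(2)$ with probability at least a constant $\varepsilon>0$. If this happens, the procedure ends.

\medskip
Let $(\xi_n,\xi_n')$ be the successive pairs, let $d_n=d(\xi_n,\xi_n')$, and let $\zeta$ be the number of steps. Lemma~\ref{lem:iter} gives $\EE\sum_{n<\zeta}(1+d_n)\le C(1+d_0)$. In Cases 2 and 3, the running times are at most $C(1+d_n)$. Repeated use of \eqref{eq:P} therefore yields
\[
\|H(\xi)-H(\xi')\|\le C\,\EE\sum_{i<\zeta}(1+d_i)
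+\EE\bigl[\|H(\xi_n)-H(\xi_n')\|;\ \zeta>n\bigr].
\]
The total work arriving over all steps has finite mean, so $\sup_{n<\zeta}(|\xi_n|+|\xi_n'|)$ is integrable. Also $\zeta<\infty$ almost surely. By \eqref{eq:Hlin} and dominated convergence, the last term tends to zero as $n\to\infty$. This proves (ii). \qed

\section{The Effect of a Long Service Time}\label{app:long}

For $\xi=(w,j)$ and $a>0$, let
\[
\Gamma(\xi,a)=H(\xi\oplus a)-H(\xi).
\]
We call the server that receives the work $a$ the \emph{tagged server}. With $\bbL$ as in Lemma~\ref{lem:H}, that lemma gives
\begin{equation}\label{eq:Gam}
|\Gamma(\xi,a)(\bbL)|\le a/q_x,\qquad\|\Gamma(\xi,a)\|\le C\{1+a+r(\xi)\}.
\end{equation}

\subsection{Adding a large amount of work}

Let $g(\xi)=r(\xi)$ if $\rho\ge s-1$, and let $g(\xi)=|\xi|$ if $\rho<s-1$.

\begin{LEM}\label{lem:ext}
There are probability measures $\nu_{\xi,a}$ such that
\begin{equation}\label{eq:ext}
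\|\Gamma(\xi,a)-\theta a(\nu_{\xi,a}-\pi)\|\le C\{1+g(\xi)+\ol\eta(\theta a)\}.
\end{equation}
If $\rho<s-1$, then $\nu_{\xi,a}=\wt\pi$. If $\rho\ge s-1$, then
\begin{equation}\label{eq:esc}
\theta a\,\nu_{\xi,a}([0,x]\times\bbM)\le C_x\{1+r(\xi)+\ol\eta(\theta a)\}.
\end{equation}
\end{LEM}
\begin{proof}
Start $X$ from $\xi\oplus a$. Write $\ell=w_1$, $r=r(\xi)$, $t^*=\theta a$ and $\eta=\eta(t^*)$.

Suppose first that $\rho\ge s-1$, so that $(s-\rho)t^*=a$ and $t^*\ge a$. Let $\nu_{\xi,a}=(t^*)^{-1}\EE\int_0^{t^*}\pt{Y(t)}\,dt$, and put $R=r+2\eta$. We have $V(t)\ge\ell-t$. Hence \eqref{eq:spread} shows that, for $t\le t^*$, each untagged workload is at most $V(t)+R$, and the tagged workload is at most $(\ell+a-t)\vee(V(t)+R)$. With \eqref{eq:bal}, this gives
\[
s\ell-\eta\le|W(t^*)|\le(s-1)\{V(t^*)+R\}+\max\{\ell,V(t^*)+R\},
\]
and thus $V(t^*)\ge\ell-R-\eta$.

At a zero $v\le t^*$ of $V$, we have $|W(v)|\le\ell+(a-v)^++sR$. Moreover, $(s-\rho)(t^*-v)\ge(a-v)^+$ because $s-\rho\le1$. Therefore \eqref{eq:last} with $t_0=0$ gives $|W(t^*)|\le s\ell+sR+2\eta$. These bounds on $V(t^*)$ and $|W(t^*)|$, together with \eqref{eq:bal}, imply
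\[
d(X(t^*),\xi)\le C(r+\eta),\qquad I(t^*)\le C(r+\eta).
\]
By \eqref{eq:P}, the measure on the left-hand side of \eqref{eq:ext} equals $\EE H(X(t^*))-H(\xi)$. Hence \eqref{eq:ext} follows from Lemma~\ref{lem:H}(ii). Since $q_x\PP(V(t)\le x)\le\PP(V(t+x)=0)$, the left-hand side of \eqref{eq:esc} is at most $x+\EE I(t^*)/q_x$. This proves \eqref{eq:esc}.

Suppose next that $\rho<s-1$, so that $t^*=a$. Run the reduced queue from $((w_2,\dots,w_s),j)$ with the same input. By \eqref{eq:stab}, $|\wt W(t)|\le M:=|\xi|+2s\eta$ on $[0,a]$. Before time $t_1=(a-M)^+$, the tagged workload exceeds $M$, so the tagged server receives no customer and $Y(t)=\wt Y(t)$. The total workload just before $t_1$, or at time $0$ if $t_1=0$, is at most $\ell+2M$. The work arriving in $[t_1,a]$ is at most $\rho M+2\eta$. Hence $|W(a)|\le CM$, and \eqref{eq:Hlin} and \eqref{eq:P} give
\[
\Bigl\|\Gamma(\xi,a)-\EE\int_0^a(\pt{\wt Y(t)}-\pi)\,dt\Bigr\|\le C(1+\EE M).
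\]
The same two relations for the reduced queue give $\|\EE\int_0^a(\pt{\wt Y(t)}-\wt\pi)\,dt\|\le C(1+\EE M)$. Adding the two estimates proves \eqref{eq:ext} with $\nu_{\xi,a}=\wt\pi$.
\end{proof}

\subsection{The state in which the tagged server rejoins the others}

Fix $\xi=(w,j)$, and run the reduced queue from $((w_2,\dots,w_s),j)$, whether or not it is stable. Let $\wt U(t)=t+\wt V(t)$, which is nondecreasing. For $y\ge0$, define
\begin{align*}
\tau_y&=\inf\{t\ge0:\wt U(t)\ge w_1+y\}\le w_1+y,\\
Z(y)&=\bigl((w_1+y-\tau_y,\wt W(\tau_y)),\,J(\tau_y)\bigr).
\end{align*}
The first workload of $Z(y)$ is its smallest one. Consider the $s$-server queues started from $\xi\oplus y$ and $\xi\oplus(y+a)$, with ties broken against the tagged server. In both queues, the tagged server receives no customer up to time $\tau_y$, and $Y=\wt Y$ on $[0,\tau_y)$. Their states at $\tau_y$ are $Z(y)$ and $Z(y)\oplus a$, respectively. Thus \eqref{eq:P} gives
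\begin{equation}\label{eq:Z}
H(\xi\oplus(y+a))-H(\xi\oplus y)=\EE_\xi\Gamma(Z(y),a).
\end{equation}

\begin{LEM}\label{lem:tight}
(i) Let $\varphi$ be nondecreasing and vanish on $(-\infty,0]$. If $y\ge r(\xi)$, then
\[
\EE_\xi\varphi(r(Z(y)))\le\frac{s-1}{\ol B(1)}\sum_{k=0}^{\lfloor y\rfloor}\EE\varphi(S-k).
\]
(ii) For every $\xi$, we have $\lim_{L\to\infty}\limsup_{y\to\infty}\PP_\xi(g(Z(y))>L)=0$.
\end{LEM}
\begin{proof}
Let $\sigma_n\ge w_1$ be the time at which the $n$th arrival starts service in the reduced queue. It is independent of that customer's service time $S_n$. At most $s-1$ customers with $S_n>1$ start service in any interval $(v-1,v]$. The mean number of starts in such an interval is therefore at most $(s-1)/\ol B(1)$.

The initial workloads expire by time $w_1+y$, and every customer arriving by $\tau_y$ starts service by time $w_1+y$. Hence
\[
\varphi(r(Z(y)))\le\sum_n\varphi(\sigma_n+S_n-w_1-y)\,1(\sigma_n\le w_1+y).
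\]
Grouping the terms by $k=\lfloor w_1+y-\sigma_n\rfloor$ proves (i). In particular,
\begin{equation}\label{eq:rtail}
\PP_\xi(r(Z(y))>L)\le C\sum_{k\ge0}\ol B(L+k),\qquad y\ge r(\xi).
\end{equation}
The right-hand side tends to zero as $L\to\infty$, which proves (ii) for $\rho\ge s-1$.

If the level of $Z(y)$ exceeds $L$, then $\wt V(w_1+y-L)\ge L$. For $\rho<s-1$, the variable $\wt V(t)$ converges in law as $t\to\infty$. Together with \eqref{eq:rtail}, this proves (ii) in that case.
\end{proof}

The next lemma allows us to dispense with a tail assumption in Theorem~\ref{th:level}.

\begin{LEM}\label{lem:shift}
For every $\xi$ and $u>0$, we have $\|\law(Z(y+u))-\law(Z(y))\|\to0$ as $y\to\infty$.
\end{LEM}
\begin{proof}
By the triangle inequality, it suffices to treat small $u$. Put $p=s-1$. Choose $K$ so that the right-hand side of \eqref{eq:rtail} is at most $1/2$ at $L=K$. From any state, the reduced queue then reaches the set $\{\wt W_p-\wt W_1\le K\}$ by a bounded stopping time with probability at least $1/2$. It therefore reaches this set almost surely.

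A \emph{trial} starts in this set and ends at the first transition of the MAP after the next $p$ arrivals. The following trial starts at the first subsequent time in the set. Condition on the MAP up to the $p$th arrival of a trial. Let $z=(z_1,\dots,z_{p+1})$ consist of the $p$ service times and the final holding time. Its density is
\[
f(z)=b(z_1)\cdots b(z_p)\,\mu\mathrm e^{-\mu z_{p+1}}1(z_{p+1}>0),
\]
where $\mu$ takes one of finitely many values.

Suppose that the $p$ arrivals occur within one time unit of the start of the trial, and that $z_1,\dots,z_p>K+1$. These customers then go to $p$ different servers, and their starting times do not depend on $z$. Consequently, replacing $z$ by $z+u\bm e$ lengthens the trial by $u$ and leaves its final state unchanged. Put
\[
f_u(z)=\{f(z)\wedge f(z+u\bm e)\}\,1(z_1,\dots,z_p>K+1).
\]
Translation is continuous in $L^1$ and $\ol B(K+1)>0$, so $\int f_u>0$ for all small $u$ and all values of $\mu$. Moreover, $f(z)\ge\{f_u(z)+f_u(z-u\bm e)\}/2$.

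When the $p$ arrivals occur within one time unit, we may therefore sample $z$ as follows. With probability $\int f_u$, we \emph{mark} the trial, draw $z^0$ with density proportional to $f_u$, and set $z=z^0+\omega u\bm e$, where $\omega\in\{0,1\}$ is an independent fair coin. Otherwise we draw $z$ from the remaining part of $f$. Each trial is marked with a conditional probability bounded away from zero, so infinitely many trials are marked.

Fix $k$, and let $\Sigma$ be the sum of the first $k$ coins. Let $\wt X^0$ be the process obtained by setting these coins to zero, and let $t^0$ be the end of its $k$th marked trial. Define $\wt U^0$ and $Z^0$ from $\wt X^0$. Then $(\wt X^0,t^0)$ is independent of $\Sigma$, and $\wt X(t+u\Sigma)=\wt X^0(t)$ for $t\ge t^0$. On the event $\{w_1+y-uk>\wt U^0(t^0)\}$, we thus have
\[
Z(y)=Z^0(y-u\Sigma),\qquad Z(y+u)=Z^0(y-u(\Sigma-1)).
\]
The probability of this event tends to one as $y\to\infty$. Hence the upper limit of $\|\law(Z(y+u))-\law(Z(y))\|$ is at most $\|\law(\Sigma)-\law(\Sigma-1)\|=O(k^{-1/2})$. Now let $k\to\infty$.
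\end{proof}

\section{Proofs of Theorems~\ref{th:level} and \ref{th:tv}}\label{app:main}

Let $Z_N(y)$ denote $Z(N+y)$ when the initial state $\xi$ has law $\Pi_a^{(N)}$. Since $r(\xi)\le N$ almost surely, Lemma~\ref{lem:tight}(i) applies to $Z_N(y)$ for all $y\ge0$. Define
\[
G_N(a)=\int\Pi_a^{(N)}(d\xi)\{H(\xi\oplus(N+a))-H(\xi\oplus N)\},\qquad a\ge0.
\]
Then $G_N(0)=0$, and \eqref{eq:Z} gives
\begin{equation}\label{eq:Ginc}
G_N(y+a)-G_N(y)=\EE\Gamma(Z_N(y),a).
\end{equation}
Let $a_N$ have the law of $S-N$ given $S>N$, so that $\EE a_N=m(N)$. Lemma~\ref{lem:diff} becomes
\begin{equation}\label{eq:ratio}
\frac{\pi-\pi^{(N)}}{\delta_N}=\frac{\EE G_N(a_N)}{\EE a_N}.
\end{equation}
Since $\|\Pi_a^{(N)}-\Pi_a\|\to0$, Lemmas~\ref{lem:tight}(ii) and \ref{lem:shift} and bounded convergence yield
\begin{gather}
\lim_{L\to\infty}\limsup_{N\to\infty}\PP(g(Z_N(0))>L)=0,\label{eq:tightN}\\
\varepsilon_N(y):=\|\law(Z_N(y))-\law(Z_N(0))\|\to0\quad\text{for each }y.\label{eq:shiftN}
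\end{gather}
We also use the identity
\begin{equation}\label{eq:swap}
\int_0^L\{G_N(y+a)-G_N(y)\}\,dy=\int_0^a\{G_N(y+L)-G_N(y)\}\,dy,
\end{equation}
in which both sides equal $\int_L^{L+a}G_N(y)\,dy-\int_0^aG_N(y)\,dy$.

\subsection{Proof of Theorem~\ref{th:level}}

Fix $\bbL=[0,x]\times\{j\}$. Let $\gamma_N(a)=G_N(a)(\bbL)$ and $\kappa=\theta\{\wt\pi(\bbL)-\pi(\bbL)\}$. By \eqref{eq:ratio}, it suffices to show that
\begin{equation}\label{eq:goal}
\lim_{N\to\infty}\sup_{a>0}|\gamma_N(a)/a-\kappa|=0.
\end{equation}
It follows from \eqref{eq:Gam} and Lemma~\ref{lem:ext} that
\[
\Bigl|\frac{\Gamma(\xi,a)(\bbL)}a-\kappa\Bigr|
\le C_x\min\Bigl\{1,\frac{1+g(\xi)+\ol\eta(\theta a)}a\Bigr\}.
\]
Together with \eqref{eq:Ginc} and \eqref{eq:tightN}, this gives
\begin{equation}\label{eq:large}
\lim_{L\to\infty}\limsup_{N\to\infty}\sup_{a\ge L}|\gamma_N(a)/a-\kappa|=0.
\end{equation}

To treat bounded $a$, evaluate \eqref{eq:swap} on $\bbL$. By \eqref{eq:Gam} and \eqref{eq:Ginc}, the left-hand side differs from $L\gamma_N(a)$ by at most $(a/q_x)\int_0^L\varepsilon_N(y)\,dy$. The function $\gamma_N$ is Lipschitz with constant $1/q_x$, so the right-hand side differs from $a\gamma_N(L)$ by at most $a^2/q_x$. Therefore
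\[
\Bigl|\frac{\gamma_N(a)}a-\frac{\gamma_N(L)}L\Bigr|
\le\frac1{q_xL}\Bigl\{a+\int_0^L\varepsilon_N(y)\,dy\Bigr\}.
\]
Let $N\to\infty$ and then $L\to\infty$, using \eqref{eq:shiftN} and \eqref{eq:large}. We obtain $\sup_{0<a\le L_0}|\gamma_N(a)/a-\kappa|\to0$ for every $L_0$. Combining this with \eqref{eq:large} proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{th:tv}}

By \eqref{eq:Gam} and \eqref{eq:ext}, the left-hand side of \eqref{eq:ext} is at most
\[
C\{1+r(\xi)+\ol\eta(\theta a)+(a\wedge g(\xi))\}.
\]
Let $\mu_{N,a}=\EE\nu_{Z_N(0),a}$, which equals $\wt\pi$ if $\rho<s-1$. Fix $\varepsilon>0$. By \eqref{eq:tightN} and $\ol\eta(t)=o(t)$, we have, for all large $N$ and all $a>0$,
\begin{equation}\label{eq:star}
\|G_N(a)-\theta a(\mu_{N,a}-\pi)\|\le\varepsilon a+C_\varepsilon+C\,\EE r(Z_N(0)).
\end{equation}
Lemma~\ref{lem:tight}(i) with $\varphi(v)=v^+$ gives
\begin{equation}\label{eq:rmean}
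\EE r(Z_N(0))\le C\,\EE[S\{1+(S\wedge N)\}]
=C\bigl\{\EE S+\EE[(S\wedge N)^2]+N\ol B(N)m(N)\bigr\}.
\end{equation}

Suppose that Assumption~\ref{as:tail}(a) holds. Then $m(N)\to\infty$. Since $N\ol B(N)\to0$, the right-hand side of \eqref{eq:rmean} is $o(m(N))$. Substitute \eqref{eq:star} into \eqref{eq:ratio}, and let $N\to\infty$ and then $\varepsilon\to0$. This proves \eqref{eq:tvexp} with $\nu_N=\EE[a_N\mu_{N,a_N}]/m(N)$.

Suppose instead that Assumption~\ref{as:tail}(b) holds. Then $\EE r(Z_N(0))$ is bounded in $N$, so the last term of \eqref{eq:star} can be absorbed into $C_\varepsilon$. The function $\chi(u)=\sum_{k\ge0}\EE(S-u-k)^+$ is finite and tends to zero as $u\to\infty$. Lemma~\ref{lem:tight}(i) gives $\EE(r(Z_N(y))-u)^+\le C\chi(u)$ for $u\ge0$. By \eqref{eq:Gam},
\[
\|\Gamma(\xi,a)\|\le C(1+a)(1+u)+C(r(\xi)-u)^+.
\]
Integrating this bound against $|\law(Z_N(y))-\law(Z_N(0))|$ and using \eqref{eq:Ginc}, we obtain
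\[
\|G_N(y+a)-G_N(y)-G_N(a)\|\le C(1+a)\inf_{u\ge0}\{(1+u)\varepsilon_N(y)+\chi(u)\}.
\]
The infimum is at most $2+\chi(0)$, and it tends to zero for each $y$ by \eqref{eq:shiftN}. Applying this estimate to both sides of \eqref{eq:swap} shows that, for each $L>0$,
\[
\sup_{0<a\le L}\|G_N(a)-(a/L)G_N(L)\|\to0 .
\]
Combining this with \eqref{eq:star} at $a\vee L$ gives
\[
\|G_N(a)-\theta a(\mu_{N,a\vee L}-\pi)\|\le(\varepsilon+C_\varepsilon/L)a+o(1),
\]
where the $o(1)$ term is uniform in $a>0$. Let $\nu_N^L=\EE[a_N\mu_{N,a_N\vee L}]/m(N)$. Since $\liminf m(N)>0$, equation \eqref{eq:ratio} yields
\[
\limsup_{N\to\infty}\Bigl\|\frac{\pi-\pi^{(N)}}{\delta_N}-\theta(\nu_N^L-\pi)\Bigr\|
\le\varepsilon+C_\varepsilon/L .
\]
As $\varepsilon$ is arbitrary, the left-hand side tends to zero as $L\to\infty$. Thus \eqref{eq:tvexp} holds with $\nu_N=\nu_N^{L(N)}$, where $L(N)\to\infty$ sufficiently slowly.

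Under either condition, $\nu_N=\wt\pi$ if $\rho<s-1$. If $\rho\ge s-1$, comparing \eqref{eq:tvexp} with \eqref{eq:level} gives $\nu_N([0,x]\times\bbM)\to0$ for every $x$, and hence $\|\pi-\nu_N\|\to2$. This proves \eqref{eq:tv}. \qed

\end{document}
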